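# What Is the Exact Price of Confidence for a Convex Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosasco et al. (2004) ranked loss functions by the exponent in an upper bound on the estimation error of empirical risk minimization over a kernel ball of radius $R$. They asked whether other bounds would give the same ranking. We find the best bound valid for all distributions and all continuous kernels bounded by one, when the failure probability is $e^{-r\ell}$ and the sample size $\ell$ tends to infinity. For every nondegenerate convex loss, it is the value $\Phi(r)$ of an extremal problem in the plane.

For the hinge, absolute value and insensitive losses we compute $\Phi(r)$ for all $r$ when $R\le C_0$ or $R\ge 2C_0$, where $C_0$ is the largest loss of the zero prediction. We also compute its leading term as $r\to0$ for every $R$. In both senses these are the worst convex losses with their Lipschitz constant and their $C_0$. For the square and logistic losses, $\Phi$ is asymptotically linear as $r\to0$, and we find the constant. The square loss therefore moves ahead of the piecewise linear ones at small errors: in classification with large $R$, it overtakes the hinge loss at an estimation error of about $2/R$.

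## 1 Introduction

A comparison of upper bounds says something about the underlying algorithms only if the bounds are tight. Let $L$ be the Lipschitz constant of a convex loss on $[-R,R]$, and let $C_0$ be its largest value at zero. Rosasco et al. (2004), extending Cucker and Smale (2002), showed that the estimation error exceeds $\epsilon$ with probability at most twice a covering number times

$$\exp\left(-\frac{\ell\epsilon^2}{32(LR+C_0)^2}\right).$$

The exponent depends on neither the distribution nor the normalized kernel. It makes the hinge and logistic losses almost equal, the absolute value and insensitive losses equal, and the square loss much worse. The authors left open whether these conclusions survive a change of bound.

Better bounds are now available. Write $r=\ell^{-1}\ln(1/\eta)$, where $\eta$ is the failure probability. Rademacher averages give an error of at most $(LR+C_0)\sqrt{2r}+2LR/\sqrt\ell$ (Bartlett and Mendelson, 2002). Bernstein-type inequalities lower the leading confidence term to order $\sqrt{C_0(LR+C_0)r}$ (Bousquet, 2002). For curved losses that term is linear in $r$ (Mehta and Williamson, 2014; Puchkin and Zhivotovskiy, 2023).

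Lower bounds up to constants appear in Mendelson (2008), Hazan et al. (2014) and Shamir (2015). Kerkyacharian et al. (2014) give exponential lower bounds for misclassification. Error exponents at a fixed distribution have also been studied (Kaniovski et al., 1995; Hendel and Feder, 2024). To our knowledge, the exact worst-case exponent over a kernel ball has not been determined.

This paper determines it. We first show that, for any nondegenerate convex loss, the worst case is asymptotically attained by the linear kernel in the plane, even if the kernel and the distribution may change with $\ell$. We then analyze the planar problem for the losses considered by Rosasco et al. In classification with $R\ge2$, the optimal bound $\Phi(r)$ is equivalent, as $r\to0$, to

$$2\sqrt{(R+1)r}\ \ \text{(hinge)},\qquad 2(R+1)^2r\ \ \text{(square)},\qquad \frac{e^R}{\ln2}\,r\ \ \text{(logistic)}.$$

For the hinge loss with $R\ge 2$ we obtain the optimal bound at every confidence level, up to an additive $O(\sqrt{\ln\ell/\ell})$. Finally, for the piecewise linear losses with integer $R/C_0$, we find the best leading constant that any estimator with values in the ball can achieve. Empirical risk minimization does not attain it.

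Section 2 contains the definitions, and Section 3 the reduction to the plane. Section 4 treats the individual losses and compares them. Section 5 states what remains open.

## 2 Preliminaries

We begin with the quantity to be computed, the assumptions on the loss, and some standard facts about relative entropy.

### 2.1 Notation

Fix $R>0$, a compact set $Y\subset\mathbb R$ and a loss $V$. A *problem* consists of a compact subset $X$ of some $\mathbb R^d$, a continuous positive semidefinite kernel $K$ with $K(x,x)\le1$, and a Borel probability $p$ on $Z=X\times Y$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Its ball $\mathcal H_R$ of radius $R$ is compact in $C(X)$, and its elements are bounded by $R$.

For a measure $P$ we write $P\varphi=\int\varphi\,dP$ and $I_P[f]=\int V(f(x),y)\,dP$. A sample $D=(z_1,\dots,z_\ell)$ drawn from $p^\ell$ has empirical measure $p_D$. Put $I=I_p$ and $I_{emp}=I_{p_D}$.

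Let $f_R$ minimize $I$ on $\mathcal H_R$. Let $f_D$ be a minimizer of $I_{emp}$ on $\mathcal H_R$ with the largest expected risk, selected as a Borel function of $p_D$. Our upper bounds thus hold for all minimizers. Among the lower bounds, only (12) uses this way of breaking ties.

The best possible bound on the estimation error is

$$\epsilon^*(\eta,\ell)=\inf\big\{t\ge0:\ p^\ell\{I[f_D]-I[f_R]>t\}\le\eta\ \text{ for every problem}\big\}.\tag{1}$$

Throughout, $0<\eta<1$ and $r=\ell^{-1}\ln(1/\eta)$. For two functions $g,f$ we put

$$W_{g,f}(x,y)=V(g(x),y)-V(f(x),y),$$

and drop the subscripts when they are clear.

### 2.2 Loss functions

A loss is a continuous function $V:\mathbb R\times Y\to[0,\infty)$ that is convex in its first argument. We always assume it is *nondegenerate*: for some $y$, the point $0$ does not minimize $V(\cdot,y)$.

Let $L$ be the least common Lipschitz constant of the functions $V(\cdot,y)$ on $[-R,R]$, and let $C_0=\max_yV(0,y)$. Both are positive. Define

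$$N=\frac{LR}{C_0},\qquad B=\min\{LR+C_0,\ 2LR\},\qquad q=\min\left\{\frac{C_0}{B},\frac12\right\}.$$

Then $|W_{g,f}|\le B$ for all $f,g\in\mathcal H_R$.

Table 1 lists the examples. We take $Y=[-\delta,\delta]$ for regression and $Y=\{-1,1\}$ for classification.

| problem | loss | $V(w,y)$ | $L$ | $C_0$ |
|---|---|---|---|---|
| regr | square | $(w-y)^2$ | $2(R+\delta)$ | $\delta^2$ |
| regr | absolute value | $\lvert w-y\rvert$ | $1$ | $\delta$ |
| regr | insensitive, $0<\nu<\delta$ | $(\lvert w-y\rvert-\nu)_+$ | $1$ | $\delta-\nu$ |
| class | square | $(1-wy)^2$ | $2(R+1)$ | $1$ |
| class | hinge | $(1-wy)_+$ | $1$ | $1$ |
| class | logistic | $\log_2(1+e^{-wy})$ | $e^R/((1+e^R)\ln2)$ | $1$ |

Table 1: Constants of the six losses. The entries $2(R+\delta)$ and $\delta-\nu$ differ from those listed by Rosasco et al. (2004).

We say that $V$ is of *hinge type* if $L=1$ and there is a label $y_0$ with $V(w,y_0)=C_0-w$ for all $w\le C_0$. Then $V(w,y_0)\ge C_0-w$ for every $w$. The hinge, absolute value and insensitive losses are of this type.

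### 2.3 Relative entropy

The relative entropy $\mathrm{KL}(Q\|P)$ is jointly convex and weakly lower semicontinuous. It does not increase under measurable maps. For bounded $\varphi$,

$$Q\varphi\le \mathrm{KL}(Q\|P)+\ln Pe^{\varphi}.\tag{2}$$

These facts and the chain rule can be found in Dupuis and Ellis (1997).

For $|w|\le B$ and $0<\mu<1/B$, the power series of the logarithm gives

$$-\ln(1-\mu w)\le\mu w+\frac{\mu^2w^2}{2(1-\mu B)}.\tag{3}$$

Suppose $|W|\le B$ and $\mathrm{KL}(Q\|P)\le r$. Apply (2) to $\ln(1-\mu W)$, use (3), and optimize over $\mu$. This yields

$$PW\le QW+\sqrt{2r\,QW^2}+Br.\tag{4}$$

We also use the usual change of measure:

$$\mathrm{KL}(Q\|P)<r,\quad\liminf_\ell Q^\ell(A_\ell)>0\quad\Longrightarrow\quad P^\ell(A_\ell)>e^{-r\ell}\ \text{ for large }\ell.\tag{5}$$

To see this, take $r'$ strictly between $\mathrm{KL}(Q\|P)$ and $r$. By the law of large numbers, $dQ^\ell/dP^\ell\le e^{r'\ell}$ with $Q^\ell$-probability tending to one.

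## 3 The optimal bound for convex loss functions

Covering numbers of $\mathcal H_R$ are not bounded uniformly over kernels, so we cannot use them to estimate (1). The next lemma takes their place. It says that, given a rare event, the sample behaves on $\mathcal H_R$ like a distribution whose relative entropy is paid for by that event.

**Lemma 1.** *Let $A\subset Z^\ell$ be a permutation invariant event of positive probability, and let $\mathbb E$ denote expectation under $p^\ell(\cdot\mid A)$. There are probabilities $Q_D$ on $Z$, measurable in $D$, such that*

$$\mathbb E\,\mathrm{KL}(Q_D\|p)\le\frac1\ell\ln\frac1{p^\ell(A)}.\tag{6}$$

*Moreover, let $\psi:[-R,R]\times Z\to\mathbb R$ be bounded, Borel, and $\Lambda$-Lipschitz in its first argument. With $\psi_g(z)=\psi(g(x),z)$,*

$$\mathbb E\sup_{g\in\mathcal H_R}(Q_D-p_D)\psi_g\le\frac{12\Lambda R}{\sqrt\ell}.\tag{7}$$

**Proof.** Under $p^\ell(\cdot\mid A)$, let $Q_k$ be the conditional law of $z_{k+1}$ given $z_1,\dots,z_k$. Set $Q_D=\ell^{-1}\sum_{k=0}^{\ell-1}Q_k$. The chain rule gives $\sum_k\mathbb E\,\mathrm{KL}(Q_k\|p)=\ln(1/p^\ell(A))$, and (6) follows by convexity.

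Since $\mathbb EQ_D=\mathbb Ep_D$, we may subtract $\psi(0,z)$ from $\psi$ and assume $|\psi_g|\le\Lambda R$. For a signed measure $m$, put $M(m)=\sup_gm\psi_g$. This functional is convex and subadditive.

Let $1\le k<\ell$. Denote by $p_{\le k}$ and $p_{>k}$ the empirical measures of the first $k$ and last $\ell-k$ points. The conditioned sample is exchangeable. Given $p_D$, its first $k$ points are therefore drawn without replacement from the $\ell$ sample points.

Drawing with replacement can only increase the expectation of a convex function of $p_{\le k}$ (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for the vector form). For $k$ independent draws, symmetrization and contraction give the bound $2\Lambda R/\sqrt k$, because $\mathcal H_R$ has Rademacher average at most $R/\sqrt k$ (Bartlett and Mendelson, 2002). Hence

$$\mathbb EM\big(\pm(p_{\le k}-p_D)\big)\le\frac{2\Lambda R}{\sqrt k},\qquad \mathbb EM(p_{>k}-p_D)\le\frac{2\Lambda R}{\sqrt{\ell-k}}.$$

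Exchangeability also gives $Q_k=\mathbb E[p_{>k}\mid z_1,\dots,z_k]$. By Jensen's inequality,

$$\begin{aligned}\mathbb EM(Q_k-p_D)&\le\mathbb EM(p_{>k}-p_{\le k})+\mathbb EM(p_{\le k}-p_D)\\&\le2\Lambda R\left(\frac1{\sqrt{\ell-k}}+\frac2{\sqrt k}\right).\end{aligned}$$

For $k=0$ the left side is at most $2\Lambda R$. Average over $k$ and use $\sum_{1\le k<\ell}k^{-1/2}\le2\sqrt\ell-1$ to obtain (7). QED.

Conditioning on the event comes from Csiszár (1984), who treated convex sets of measures. Averaging the conditional laws is the device of Dupuis and Ellis (1997). Eldan (2018) replaces covering numbers by Gaussian widths in a related setting. The estimate needed here is (7), in which exchangeability gives a bound uniform in $K$ and $p$.

The *planar problem* has $X_0=\{x\in\mathbb R^2:|x|\le R\}$ and $K(x,x')=\langle x,x'\rangle/R^2$. Its hypotheses are the functions $\langle h,\cdot\rangle$ with $|h|\le1$, which we identify with the vectors $h$. Define

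$$\Phi(r)=\max\Big\{I_P[g]-I_P[f]:\ |f|=|g|=1,\ \ g\in\arg\min_{|h|\le1}I_Q[h],\ \ \mathrm{KL}(Q\|P)\le r\Big\},\tag{8}$$

where $P,Q$ range over probabilities on $X_0\times Y$. The maximum exists by weak compactness, joint continuity of $I_Q[h]$, and lower semicontinuity of KL. Taking $P=Q$ concentrated at $x=0$ shows that $\Phi\ge0$.

**Theorem 1.** *For every nondegenerate convex loss and every $r>0$,*

$$\lim_{\ell\to\infty}\epsilon^*(e^{-r\ell},\ell)=\Phi(r).$$

**Proof.** *Upper bound.* Suppose $\epsilon^*(e^{-r\ell},\ell)>t\ge0$ for infinitely many $\ell$. For each such $\ell$, take a problem in which $A=\{I[f_D]-I[f_R]>t\}$ has probability greater than $e^{-r\ell}$. Apply Lemma 1 and put

$$\Gamma(D)=I_{Q_D}[f_D]-\min_{\mathcal H_R}I_{Q_D}.$$

Since $f_D$ minimizes $I_{emp}$, (7) with $\psi=V$ and $\psi=-V$ gives $\mathbb E\Gamma\le24LR/\sqrt\ell$. Some $D\in A$ therefore satisfies

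$$\mathrm{KL}(Q_D\|p)+\ell^{1/4}\Gamma(D)\le r+24LR\,\ell^{-1/4}.$$

Fix this $D$. In $\mathcal H\oplus\mathbb R^2$, use the extra coordinates to extend $f_R/R$ and $f_D/R$ to unit vectors $f$ and $g$. Identify a two-dimensional subspace containing them with $\mathbb R^2$. Let $Tx$ be the orthogonal projection of $(RK(\cdot,x),0)$ onto this subspace.

Then $T$ maps $X$ continuously into $X_0$, with $\langle f,Tx\rangle=f_R(x)$ and $\langle g,Tx\rangle=f_D(x)$. For $|h|\le1$, the function $\langle h,T\cdot\rangle$ belongs to $\mathcal H_R$. The images $P,Q$ of $p,Q_D$ under $(x,y)\mapsto(Tx,y)$ thus satisfy

$$I_P[g]-I_P[f]>t,\qquad I_Q[g]\le\min_{|h|\le1}I_Q[h]+o(1),\qquad\mathrm{KL}(Q\|P)\le r+o(1).$$

Any limit point of $(P,Q,f,g)$ is admissible in (8). Hence $\Phi(r)\ge t$.

*Lower bound.* Let $(P,Q,f,g)$ attain (8). By nondegeneracy and convexity, there are $y_1\in Y$ and $0<|c|\le R$ such that $u\mapsto V(cu,y_1)$ is strictly decreasing on $[-1,1]$. Over the unit disc, the loss at the example $(cg,y_1)$ is minimized only by $g$.

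Mix both $P$ and $Q$ with this example, giving it weight $\kappa\in(0,1)$, and call the results $P'$ and $Q'$. Then $\mathrm{KL}(Q'\|P')\le(1-\kappa)r$, and $g$ is the unique minimizer of $I_{Q'}$.

By the uniform law of large numbers on the disc, all empirical minimizers lie within $\kappa$ of $g$ with $Q'^\ell$-probability tending to one. By (5), this event has $P'^\ell$-probability greater than $e^{-r\ell}$ for large $\ell$. On it, the estimation error under $P'$ is at least $(1-\kappa)\Phi(r)-3\kappa LR$. Let $\kappa\to0$. QED.

**Remark.** We shall use Lemma 1 in the following form. Let $g_D\in\mathcal H_R$ be a Borel function of $p_D$, and suppose $A=\{I[g_D]-I[f_R]>t\}$ has probability greater than $e^{-r\ell}$. Draw $D$ conditionally on $A$, then draw $z$ from $Q_D$ or from $p$. Call the two laws of $(D,z)$ respectively $\mathbb Q$ and $\mathbb P$. With $W=W_{g_D,f_R}$,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le r,\qquad\mathbb PW>t,\qquad\mathbb Q\psi_{g_D}\le\mathbb E\,p_D\psi_{g_D}+\frac{12\Lambda R}{\sqrt\ell}.\tag{9}$$

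## 4 Sharp rates for specific loss functions

We now evaluate $\Phi$, first for piecewise linear losses and then for curved ones.

### 4.1 Losses of hinge type

For $0\le q\le\frac12$, let $T_q$ give masses $q,1-2q,q$ to $-1,0,1$. Define

$$\Psi_q(r)=\max\{P(1)-P(-1):\ \mathrm{KL}(T_q\|P)\le r\},$$

where $P$ is a probability on these three points. This function is concave in $(q,r)$ and takes values in $[0,1]$. By Pinsker's inequality it is at most $\sqrt{2r}$.

Formula (10) below is an instance of a known duality (Honda and Takemura, 2010; Van Parys et al., 2021). We prove it together with a stability estimate.

**Lemma 2.** *For $0<q\le\frac12$ and $r>0$,*

$$\Psi_q(r)=\min_{\beta>1}\ \beta\left[1-e^{-r}(1-\beta^{-2})^q\right].\tag{10}$$

*In particular, $\Psi_{1/2}(r)=\sqrt{1-e^{-2r}}$. Suppose also that $|U|\le1$, $\mathrm{KL}(Q\|P)\le r$, $QU\le\gamma$ and $QU_+\le q+\gamma$, where $\gamma\ge0$. Then*

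$$PU\le\Psi_q(r)+2\gamma\ln(1/q).$$

**Proof.** The objective in (10) has slope $-\infty$ at $1$ and tends to infinity with $\beta$. It therefore has a minimizer $\beta>1$. Put

$$G=e^{-r}\beta(1-\beta^{-2})^q=\exp\Big(-r+\int\ln(\beta-u)\,dT_q(u)\Big).$$

The minimum equals $\beta-G$. Stationarity says that $G/(\beta-u)$ is a probability density with respect to $T_q$. The law $P^*$ with this density has $\mathrm{KL}(T_q\|P^*)=r$ and mean $\beta-G$. Thus $\Psi_q(r)\ge\beta-G$. Also $G\le\beta$, and $P^*(1)\le1$ gives $G\le(\beta-1)/q$.

By concavity of the logarithm,

$$\begin{aligned}\ln(1-U/\beta)&\ge U_+\ln(1-1/\beta)+U_-\ln(1+1/\beta)\\&=U_+\ln(1-\beta^{-2})-U\ln(1+1/\beta).\end{aligned}$$

The $Q$-mean of the right side is at least $q\ln(1-\beta^{-2})+\gamma\ln(1-1/\beta)$. So (2) gives $\beta-PU\ge G(1-1/\beta)^\gamma$, and

$$PU\le\beta-G+\gamma\min\left\{\beta,\frac{\beta-1}q\right\}\ln\frac\beta{\beta-1}.$$

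The function $\beta\ln\frac\beta{\beta-1}$ decreases, while $(\beta-1)\ln\frac\beta{\beta-1}$ increases. The coefficient of $\gamma$ is therefore largest at $\beta=1/(1-q)$, where it equals $\ln(1/q)/(1-q)\le2\ln(1/q)$. Taking $Q=T_q$, $U(u)=u$ and $\gamma=0$ gives $\Psi_q(r)\le\beta-G$. This proves both claims. QED.

**The extremal distributions.** Let $V$ be of hinge type, so that $N=R/C_0$, and give every example the label $y_0$. Suppose $x$ has mean zero under $Q$, and $\langle f,x\rangle,\langle g,x\rangle\le C_0$ almost surely. Then

$$I_Q[h]\ge C_0=I_Q[f]=I_Q[g]\qquad\text{for all }h,$$

so both $f$ and $g$ are minimizers.

If $N\le1$, take $f=-g=(1,0)$ and let $Q$ be uniform on $(\pm R,0)$. Then $W=\pm2R$.

If $N>1$, choose $a,b>0$ with $a^2+b^2=N^2$ and

$$a^2=\begin{cases}(N^2-1)/2,&1<N\le\sqrt3,\\1,&\sqrt3\le N\le2,\\N(N-1)/2,&N\ge2.\end{cases}$$

In each case $b>1$, so the equation

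$$\frac{s^2}{a^2}+\frac{(1-s)^2}{b^2}=1$$

has one negative and one positive root. Let $s_1$ be the negative root. For $N\le2$, let $s_2$ be the positive root, which is at most $a\le1$. For $N\ge2$, we have $s_1=-(N-1)/2$, and we take $s_2=1$.

Let $s$ have the mean-zero law on $\{s_1,s_2\}$. With an independent fair sign, set

$$f=\frac{(a,b)}N,\qquad g=\frac{(a,-b)}N,\qquad x=R\left(\frac sa,\ \pm\frac{1-s}b\right).$$

Then $x\in X_0$ has mean zero. The two predictions at $x$ are $C_0$ and $C_0(2s-1)\le C_0$. Hence $f$ and $g$ both minimize $I_Q$, and

$$W=\pm2C_0(1-s),\qquad QW^2=4C_0^2(1-s_1s_2).$$

When $N\le1$ or $N\ge2$, the law of $W/B$ under $Q$ is exactly $T_q$.

**Theorem 2.** *For every nondegenerate convex loss and all $\eta,\ell$,*

$$\epsilon^*(\eta,\ell)\le B\Psi_q(r)+\frac{24LR\ln(1/q)}{\sqrt\ell}.\tag{11}$$

*If the loss is of hinge type and $R\le C_0$ or $R\ge2C_0$, then also*

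$$\epsilon^*(\eta,\ell)\ge B\Psi_q(r)-2B\sqrt{\frac{\ln(\ell+1)}\ell}-\frac B{q\ell}.\tag{12}$$

*Thus $\Phi\le B\Psi_q$ always, with equality under the conditions of (12).*

**Proof.** Suppose the error exceeds $t$ with probability greater than $\eta$. Apply (9) with $g_D=f_D$, and put $U=W/B$ and $\gamma=12LR/(B\sqrt\ell)$.

Since $I_{emp}[f_D]\le I_{emp}[f_R]$, the choice $\psi(w,z)=V(w,y)-V(f_R(x),y)$ gives $\mathbb QU\le\gamma$. Since $W_+\le V(f_D(x),y)$ and $I_{emp}[f_D]\le I_{emp}[0]\le C_0$, the choice $\psi=V$ gives $\mathbb QU_+\le C_0/B+\gamma$. Also $U_+\le(1+U)/2$. Therefore $\mathbb QU_+\le q+\gamma$, and Lemma 2 gives (11).

For (12), put $q'=\lfloor q\ell\rfloor/\ell$ and $r'=r-2\ln(\ell+1)/\ell$. If $r'<0$, the right side of (12) is negative, so assume $r'\ge0$.

In the extremal distribution, reduce the two masses at which $W=\pm B$ from $q$ to $q'$. If $N\le1$, put the remaining mass at $x=0$. If $N\ge2$, put it at the point with $s=1$, where $g$ has zero loss. The resulting law $Q'$ is a possible empirical measure on three points, and $g$ still minimizes $I_{Q'}$.

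Choose $P$ on these points attaining $\Psi_{q'}(r')$. There are fewer than $(\ell+1)^2$ empirical measures on three points, so the method of types gives

$$P^\ell\{p_D=Q'\}>(\ell+1)^{-2}e^{-\ell r'}=\eta.$$

Hence $\epsilon^*(\eta,\ell)\ge B\Psi_{q'}(r')$. By concavity and nonnegativity,

$$\Psi_{q'}(r')\ge\frac{q'}q\Psi_q(r')\ge\Psi_q(r')-\frac1{q\ell},\qquad\Psi_q(r')\ge\Psi_q(r)-\Psi_q(r-r').$$

Now use $\Psi_q(r-r')\le\sqrt{2(r-r')}$ to get (12). The last assertion follows from Theorem 1. QED.

For $C_0<R<2C_0$, the shape of the ball constrains the extremal distribution. The next theorem covers these radii as well.

**Theorem 3.** *For every nondegenerate convex loss, $\sigma^2=\lim_{r\to0}\Phi(r)^2/(2r)$ exists and is at most $C_0^2S(N)$, where*

$$S(N)=\begin{cases}4N^2,&N\le1,\\(N+1/N)^2,&1\le N\le\sqrt3,\\8(1-1/N^2),&\sqrt3\le N\le2,\\2(N+1),&N\ge2.\end{cases}$$

*For losses of hinge type, equality holds at every radius.*

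**Proof.** Call a planar triple $(Q,f,g)$ *flat* if $f$ and $g$ are unit vectors that both minimize $I_Q$ on the disc. We first show that the limit is the supremum of $QW^2$ over flat triples.

A flat triple has $QW=0$. For small $\mu>0$, the law $dP=(1+\mu W)\,dQ$ satisfies

$$PW=\mu\,QW^2,\qquad\mathrm{KL}(Q\|P)=\tfrac12\mu^2QW^2+O(\mu^3).$$

Thus $\liminf\Phi(r)^2/(2r)\ge QW^2$.

Conversely, a maximizer of (8) has $QW\le0\le PW$. By (4), $QW\to0$ as $r\to0$, so every limit point of the maximizing triples is flat. Inequality (4) then gives the matching bound on the upper limit.

Next we bound $QW^2$ for a flat triple. The vectors $m=(f+g)/2$ and $d=(f-g)/2$ are orthogonal. Put $a=N|m|$ and $b=N|d|$, so that $a^2+b^2=N^2$. Define

$$\omega=\frac{|W|}{2C_0},\qquad s=\frac1{C_0}\,\frac{\partial}{\partial t}V\big((1-t)\langle m,x\rangle,y\big)\Big|_{t=0+}.$$

The midpoint $m$ is also a minimizer, so $Qs\ge0$. Its loss is almost surely the average of the losses of $f$ and $g$, and hence at least $C_0\omega$. Convexity gives $V(0,y)\ge V(\langle m,x\rangle,y)+C_0s$. Therefore

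$$0\le\omega\le1-s.$$

The Lipschitz property gives $|s|\le L|\langle m,x\rangle|/C_0\le a$ and $\omega\le L|\langle d,x\rangle|/C_0\le b$.

If $a=0$ or $b\le1$, then $\omega\le\min\{1,N\}$ and $4Q\omega^2\le S(N)$. Otherwise, orthogonality of $m$ and $d$ yields

$$\omega^2\le\min\big\{(1-s)^2,\ b^2(1-s^2/a^2)\big\}.\tag{13}$$

The two parabolas meet at points $s_1<0<s_2$ with

$$s_1+s_2=\frac{2a^2}{N^2}<2,\qquad-s_1s_2=\frac{a^2(N^2-1-a^2)}{N^2}.$$

*Case $a\le1$.* Their common chord is $1-s_1s_2+(s_1+s_2-2)s$. It lies above the convex parabola on $[s_1,s_2]$ and above the concave one elsewhere. Its slope is negative, so

$$Q\omega^2\le1+\frac{a^2(N^2-1-a^2)}{N^2}.$$

The right side is largest at $a^2=\min\{1,(N^2-1)/2\}$. There it equals $(N+1/N)^2/4$ if $N\le\sqrt3$, and $2-2/N^2$ otherwise.

*Case $a>1$.* Put $\theta=1-s_1$. The line $\theta(1-s)$ lies above $(1-s)^2$ on $[s_1,1]$. The concave parabola meets this line at $s_1$ and lies above it at $1$, so it lies below the line for $s<s_1$. By (13), $Q\omega^2\le\theta$.

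We have $(\theta-1)^2/a^2+\theta^2/b^2=1$, so the Cauchy–Schwarz inequality gives $\theta\le(N+1)/2$.

If $N\le2$, then $\theta\le3/2$. The convex function $u\mapsto(\theta-1)^2/u+\theta^2/(N^2-u)$ on $(0,N^2)$ is minimized at $N^2(\theta-1)/(2\theta-1)\le1$. Its value at $1$ is therefore at most its value at $a^2$, which is $1$. This rearranges to $\theta\le2-2/N^2$.

Finally, $2-2/N^2$ is at most both $(N+1/N)^2/4$ and $(N+1)/2$. These inequalities are equivalent to $(N^2-3)^2\ge0$ and $(N-2)^2(N+1)\ge0$. Hence $QW^2\le C_0^2S(N)$ in every case. For losses of hinge type, the extremal distributions constructed above give equality. QED.

Multiple minimizers are a known source of slow rates (Mendelson, 2008), and rare examples of large norm appear in Hazan et al. (2014) and Shamir (2015). Theorems 2 and 3 identify the extremal combination of the two.

### 4.2 Square and logistic losses

For a strictly convex loss, every flat triple has $W=0$ almost surely, so $\sigma=0$. Under strong convexity, $\Phi$ is at most linear in $r$. The proof follows the exponential moment approach of Mehta and Williamson (2014). We obtain the sharp constant by applying it to the first-order optimality condition.

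**Theorem 4.** *Suppose each $V(\cdot,y)$ is twice continuously differentiable, with $0<\lambda\le V''\le\lambda'$ on $[-R,R]$. Put $\alpha=\lambda/L^2$. For all $\eta,\ell$,*

$$\epsilon^*(\eta,\ell)\le\frac{1-e^{-r}}\alpha+\frac{12R(L+2R\lambda')}{\sqrt\ell}.\tag{14}$$

*For the square and logistic losses, $\Phi(r)/r\to1/\alpha$ as $r\to0$. This limit is $2(R+\delta)^2$ for the square loss, with $\delta=1$ in classification, and $e^R/\ln2$ for the logistic loss.*

**Proof.** Fix $y$ and $u,w\in[-R,R]$. Put $\zeta=\alpha V'(w,y)(u-w)$ and $W=V(w,y)-V(u,y)$. We claim that

$$e^\zeta\le1-\alpha W.\tag{15}$$

If $\zeta\le0$, strong convexity gives

$$-\alpha W\ge\zeta+\tfrac12\alpha\lambda(u-w)^2\ge\zeta+\tfrac12\zeta^2\ge e^\zeta-1.$$

If $\zeta>0$, note that $V''\ge\alpha V'^2$, so $e^{-\alpha V}$ is concave. Its tangent inequality at $w$ reads $e^{\alpha W}\le1-\zeta$. Thus $-\alpha W\ge-\ln(1-\zeta)\ge e^\zeta-1$, by comparison of power series. This proves (15).

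Suppose the error exceeds $t$ with probability greater than $\eta$. Take $w=f_D(x)$ and $u=f_R(x)$. Optimality of $f_D$ gives $p_D\zeta\ge0$. As a function of $w$, $-\zeta$ is Lipschitz with constant $\alpha(L+2R\lambda')$. So (9) gives $\mathbb Q\zeta\ge-\alpha\gamma$, where $\gamma$ is the last term in (14). By (2) and (15),

$$1-\alpha t>\mathbb Pe^\zeta\ge e^{-r-\alpha\gamma}\ge e^{-r}-\alpha\gamma.$$

This proves (14), and hence $\Phi(r)\le(1-e^{-r})/\alpha$.

For the lower bound, give every example the largest label $y_0$, and write $v=V(\cdot,y_0)$. Fix $c\in(0,R)$ with $v'(c)<0$. For small $\phi>0$, let

$$g=(\cos\phi,\sin\phi),\quad f=(\cos\phi,-\sin\phi),\quad x_0=(c/\cos\phi,0),\quad x_1=-Rg,\quad x_2=-Rf.$$

The predictions of $g$ at these three points are $c$, $w_1=-R$ and $w_2=-R\cos2\phi$. Those of $f$ are $c,w_2,w_1$. Choose positive masses $q_0,q_1,q_2$, summing to one, such that

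$$q_1|v'(w_1)|=q_2|v'(w_2)|=\frac{q_0\,c\,|v'(c)|}{2R\cos^2\phi}.\tag{16}$$

For this law $Q$, the gradient of $I_Q$ vanishes at $g$. Let $P$ be obtained by exchanging $q_1$ and $q_2$. Then

$$PW=(q_2-q_1)\big(v(w_1)-v(w_2)\big),\qquad\mathrm{KL}(Q\|P)=(q_2-q_1)\ln\frac{v'(w_1)}{v'(w_2)}.$$

By Cauchy's mean value theorem,

$$\frac{PW}{\mathrm{KL}(Q\|P)}=\frac{v'(w)^2}{v''(w)}\qquad\text{for some }w\in(w_1,w_2).\tag{17}$$

The entropy is positive, continuous in $\phi$, and tends to zero with $\phi$. It therefore takes every sufficiently small positive value. The ratio tends to $v'(-R)^2/v''(-R)$, which equals $L^2/\lambda$ for both losses. QED.

### 4.3 Comparing the exponents

For $\epsilon>0$, put $J(\epsilon)=\inf\{r>0:\Phi(r)\ge\epsilon\}$. This is the exact counterpart of the slopes compared by Rosasco et al.:

$$\lim_{\ell\to\infty}-\frac1\ell\ln\sup_{\text{problems}}p^\ell\{I[f_D]-I[f_R]>\epsilon\}=J(\epsilon).$$

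The identity follows from Theorem 1 because $\Phi$ is strictly increasing wherever it is positive. To check this, take a maximizer of (8) with $PW>0$. Since $Q\ll P$ and $QW\le0$, we have $PW<\max W$. Mixing $P$ with a mass $\kappa$ at a maximum point of $W$ increases $PW$ and adds at most $-\ln(1-\kappa)$ to the entropy.

**Fact.** *In classification, as $\epsilon\to0$ and uniformly in $R\ge2$,*

$$\frac{J_{\rm square}(\epsilon)}{J_{\rm hinge}(\epsilon)}=\frac{2+O(\sqrt\epsilon)}{(R+1)\epsilon}.$$

**Proof.** For the hinge loss, $\Phi=B\Psi_q$ with $B=1/q=R+1$. Inequality (4) gives $\Psi_q(r)\le2\sqrt{qr}+r$. In the other direction, use $P(\pm1)=q(1\pm\epsilon/2)$. For $\epsilon<2$ these give

$$(\sqrt{1+\epsilon}-1)^2\le(R+1)J_{\rm hinge}(\epsilon)\le-\ln(1-\epsilon^2/4).$$

For the square loss, use (16) with $c=1/2$ and $\tau=(w_2-w_1)/(R+1)\le1/2$. Then $\cos^2\phi\ge1/2$ and $x_0\in X_0$. The common value $F$ in (16) lies between $q_0/(4R)$ and $1/(2R)$. Thus $q_1+q_2\le3F/(2R+2)\le1/2$, and

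$$PW=\frac{F(R+1)\tau^2(2-\tau)}{2(1-\tau)}\ge\frac{\tau^2}8.$$

For $\epsilon\le1/32$, some $\tau\le\sqrt{8\epsilon}$ therefore gives $PW=\epsilon$. By (17) and Theorem 4,

$$\epsilon\le2(R+1)^2J_{\rm square}(\epsilon)\le\frac\epsilon{(1-\sqrt{8\epsilon})^2}.$$

Dividing the two estimates proves the claim. QED.

For large $R$ and small $\epsilon$, the hinge loss thus has the better exponent above $\epsilon\approx2/R$, and the square loss has the better one below it.

The reversal also occurs at the parameters of Figure 2 in Rosasco et al. (2004). There $R=1.5$, and a uniform deviation of $0.2$ corresponds to an estimation error of $\epsilon=0.4$. In classification, Theorems 2 and 4 give

$$J_{\rm logistic}>0.063,\qquad J_{\rm square}>0.032,\qquad J_{\rm hinge}<0.021.$$

The last bound uses Theorem 2 at $R=1$ and the fact that (8) is nondecreasing in $R$. In regression with $\delta=1.5$, we get $J_{\rm square}>0.022$, whereas the absolute value loss has $J<0.009$.

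### 4.4 Bounds for other estimators

We finally ask how much can be gained by changing the algorithm. Let $\epsilon^{\rm opt}(\eta,\ell)$ be the infimum of those $t$ with the following property: for each $(X,K)$, some Borel estimator with values in $\mathcal H_R$ has estimation error above $t$ with probability at most $\eta$, for every $p$. The estimator may depend on $\eta$. The one used below follows the min-max idea of Audibert and Catoni (2011).

**Theorem 5.** *Suppose $LR\ge C_0$, and put $\sigma_0^2=C_0LR$. If $r\le\sigma_0^2/(8B^2)$, then*

$$\epsilon^{\rm opt}(\eta,\ell)\le\sigma_0\sqrt{2r}+\frac{3B^3}{\sigma_0^2}\,r+\frac{24LR}{\sqrt\ell}.$$

*If the loss is of hinge type and $R/C_0$ is an integer, then as $r\to0$,*

$$\liminf_{\ell\to\infty}\epsilon^{\rm opt}(e^{-r\ell},\ell)\ge(1-o(1))\,\sigma_0\sqrt{2r}.$$

**Proof.** Here $B=LR+C_0$, and all losses of functions in $\mathcal H_R$ lie in $[0,B]$. Put $\mu=\sqrt{2r}/\sigma_0$, so that $\mu B\le1/2$. Define

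$$F(w)=-\ln(1-\mu w),\qquad\kappa=\frac{\mu^2}{2(1-\mu B)}\le\frac{\mu^2}2+\mu^3B\le\mu^2.$$

Let $g_D$ minimize $\max_{f\in\mathcal H_R}p_DF(W_{g,f})$ over $g\in\mathcal H_R$, selected as a Borel function of $p_D$. We claim that the minimum is at most $\kappa(\sigma_0^2+\mu B^3)$.

The payoff is continuous and convex in $g$. By the minimax theorem, it suffices to find a suitable $g$ against each finitely supported mixture of functions $f$. Let $\bar V(z)$ be the mean loss of the mixture at $z$, and let $\bar I=p_D\bar V$.

If $\bar I>C_0+\mu B^2$, choose $g=0$. By (3), the mean payoff is at most $\mu(C_0-\bar I)+\kappa B^2\le0$.

Otherwise let $g$ be the mean of the mixture. Its loss is at most $\bar V$, and the variance of the loss under the mixture is at most $\bar V(B-\bar V)$. Monotonicity of $F$, (3) and Jensen's inequality bound the mean payoff by $\kappa\bar I(B-\bar I)$. Since $C_0\le B/2$ and $C_0(B-C_0)=\sigma_0^2$, this is at most $\kappa(\sigma_0^2+\mu B^3)$. The claim follows.

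Suppose the error of $g_D$ exceeds $t$ with probability greater than $\eta$. Apply (9) to $\psi_g=F(W_{g,f_R})$, for which $\Lambda=2\mu L$, and apply (2) to $-F(W)$. We obtain

$$\mu t\le r+\kappa(\sigma_0^2+\mu B^3)+\frac{24\mu LR}{\sqrt\ell}.$$

Thus $t\le\sigma_0\sqrt{2r}+2r(B+B^3/\sigma_0^2)+24LR/\sqrt\ell$. Since $\sigma_0^2\le B^2/4$, the upper bound follows.

For the lower bound, let $n=R/C_0$. Take unit vectors $h_0,\dots,h_n$ forming a regular simplex in $\mathbb R^n$. They sum to zero, and $\langle h_i,h_j\rangle=-1/n$ for $i\ne j$. Use the kernel $\langle x,x'\rangle/R^2$ and the label $y_0$. Let $Q$ be uniform on the points $-Rh_j$.

Under $Q$, the input has mean zero and covariance $\sigma_0^2\,\mathrm{Id}$, and $\langle h_j,x\rangle\le C_0$. For small $\mu>0$, put $dP_j=(1+\mu\langle h_j,x\rangle)\,dQ$. Then

$$I_{P_j}[g]-I_{P_j}[h_j]\ge\mu\sigma_0^2\big(1-\langle g,h_j\rangle\big),\qquad\mathrm{KL}(Q\|P_j)=\tfrac12\mu^2\sigma_0^2+O(\mu^3).$$

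Every $g$ has $\langle g,h_j\rangle\le0$ for some $j$. For any estimator and any $\ell$, one of these $n+1$ events therefore has $Q^\ell$-probability at least $1/(n+1)$.

Choose $\mu=(1-o(1))\sqrt{2r}/\sigma_0$ so that $\mathrm{KL}(Q\|P_j)<r$. There are finitely many $j$, so (5) shows that, for large $\ell$, the error under some $P_j$ is at least $\mu\sigma_0^2$ with probability greater than $e^{-r\ell}$. QED.

For a loss of hinge type with integer $R/C_0$, Theorems 3 and 5 give $\sigma^2/\sigma_0^2=2(1+C_0/R)$. In the limit of small errors, the exponent of empirical risk minimization falls short of the best one by exactly this factor.

## 5 Conclusion

The best distribution-free and kernel-free exponent for the estimation error is determined by problems in the plane. It separates losses that the covering number bound treats alike. At small errors, the hinge exponent is quadratic while the logistic exponent is linear, and the insensitive loss behaves like the absolute value loss with a smaller label range. The advantage of the hinge loss over the square loss is real for large radii, but only at errors above about $2/R$.

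As in Rosasco et al. (2004), each error is measured in its own loss, so these comparisons do not rank misclassification errors. They also concern the worst kernel, and a particular kernel may admit a better exponent. Beyond the leading term, we have not evaluated (8) explicitly for the curved losses, or for losses of hinge type with $C_0<R<2C_0$. The best constant over all estimators also remains open when $R/C_0$ is not an integer.
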